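\documentclass[10pt]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{Prime rings, complete graphs, \\ and the global balancing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which fixed communication graphs bring repelling agents on a circle to even spacing from almost every initial condition. We consider the Fekete point controller of Montenbruck, Zelazo, and Allg\"ower and, more generally, any strictly decreasing repulsion with an infinite barrier at collisions. For each such law, a $2$-connected weighted graph with this property must be complete or a cycle of prime length, and both succeed with equal weights. Cut vertices admit further graphs. We characterize those that succeed under every law by arithmetic conditions on their blocks, and show that success under one nonresonant law already forces these conditions. We also determine how few links such a graph can have: $47$ for $47$ agents, $168$ for $48$ agents, and $1176$ for $49$ agents. Generic smoothings of the Fekete controller are nonresonant, whereas the controller itself is resonant. Nonresonance cannot be dropped: with weights tuned to a given law, $3(n-1)/2$ links suffice for any $n\geq48$ agents.
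\end{abstract}

\section{Introduction}
Spreading a group of agents evenly over a circle is a basic task of formation control. One would like to accomplish it with few communication links, by a static feedback, and without arranging the agents beforehand. Montenbruck, Zelazo, and Allg\"ower \cite{MZA} proposed to let the agents approach the circle while ascending the weighted sum of the logarithms of their geodesic distances along the links of a graph. They described the equilibria through the cycle space of that graph, and their examples point to cycles and other regular graphs of even degree as good choices for even spacing.

An evenly spaced equilibrium may, however, coexist with other attractors. In this paper, we ask for which graphs it does not: \emph{which graphs produce even spacing from almost every initial condition?} The answer depends on the prime factorization of the number $n$ of agents.

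We first treat $2$-connected graphs, i.e., networks that stay connected when any one agent fails. For the controller of \cite{MZA}, for every other repulsion law in the class defined below, and for arbitrary weights, only complete graphs and cycles of prime length can succeed (Theorem~\ref{thm:two}). Such a network thus needs all $\binom n2$ links unless $n$ is prime. We then admit cut vertices and characterize the graphs that succeed under every law (Theorem~\ref{thm:all}). The same characterization holds for a single law under a nonresonance assumption, which generic smoothings of the controller of \cite{MZA} satisfy but the unsmoothed controller does not. Finally, we compute the least number of links of these graphs for every $n$ (Theorem~\ref{thm:count}).

Section~\ref{sec:problem} states the problem and discusses earlier work. In section~\ref{sec:centers}, we identify the limits of all solutions and compare them with each other. Section~\ref{sec:two} treats $2$-connected graphs, and section~\ref{sec:examples} shows on examples what cut vertices make possible. These observations lead to the characterization in section~\ref{sec:graph} and to the link count in section~\ref{sec:count}. Section~\ref{sec:ext} collects further remarks, including a case that we leave open, and section~\ref{sec:conc} concludes.

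\section{The Global Balancing Problem}\label{sec:problem}
Let $n\geq2$ agents occupy the points $\rho_i(\cos2\pi x_i,\sin2\pi x_i)$, with $\rho_i>0$ and $x_i\in\mathbb R$, so that angles are measured in full turns. Weights $W_{ij}=W_{ji}\geq0$ define a simple graph $G$ whose \emph{links} are the pairs with $W_{ij}>0$. We assume that $G$ is connected, as its components could otherwise be rotated independently. For a link $ij$, let $\theta_{ij}$ be the fractional part of $x_j-x_i$, and call $d_{ij}=\min\{\theta_{ij},1-\theta_{ij}\}$ its \emph{length}. Links of length $1/2$ are \emph{antipodal}.

A \emph{law} is a continuous, strictly decreasing function $F:(0,1/2]\to[0,\infty)$ with $\int_0^{1/2}F=\infty$. With $f$ a primitive of $F$, we consider the potential
\begin{equation}
\phi(x)=\sum_{j>i}W_{ij}f(d_{ij})
\end{equation}
and the closed loop
\begin{equation}
\dot\rho_i=1-\rho_i,\qquad \rho_i\dot x_i=-\sum_jW_{ij}\Phi_{ij}. \label{eq:ODE}
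\end{equation}
The forces $\Phi_{ij}=-\Phi_{ji}$ equal $F(\theta_{ij})$ if $\theta_{ij}<1/2$ and $-F(1-\theta_{ij})$ if $\theta_{ij}>1/2$. On an antipodal link they may take any value in $[-F(1/2),F(1/2)]$, i.e., solutions are understood in the sense of Filippov \cite{Filippov}. Note that $\Phi_{ij}$ strictly decreases with $\theta_{ij}\in(0,1)$.

Up to a factor that can be absorbed in the weights, the controller of \cite{MZA} on the circle is \eqref{eq:ODE} with the \emph{geodesic law} $F(d)=1/d$. The classical Fekete problem, with chordal distances, corresponds to $F(d)=\cot\pi d$.

Let $Z_m=\frac1m\mathbb Z/\mathbb Z$. A configuration $x$ has a \emph{collision} if two of its entries agree modulo $1$, and it is \emph{evenly spaced} if its entries fill a coset of $Z_n$. We say that $G$ \emph{balances} under $F$ if every solution of \eqref{eq:ODE} that starts with no two linked agents at the same angle converges to an evenly spaced configuration. The following example shows that this is a real restriction.

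\begin{example}\label{ex:ten}
Ten agents on the unweighted cycle $C_{10}$ reach even spacing in \cite[Example~2]{MZA}. But the forces also cancel at $x_j=2j/10$, where the agents occupy five points in pairs. Agents on the same point are not linked and thus do not notice each other. By Lemma~\ref{lem:center} below, the rotations of this configuration attract an open set of initial conditions.
\end{example}

Earlier results on static feedback mostly concern particular graphs. Sepulchre, Paley, and Leonard stabilize evenly spaced formations with all-to-all communication \cite{SPL07} and, locally, with circulant graphs \cite{SPL08}. For sinusoidal coupling and the weaker goal of a vanishing centroid, convergence is local on circulant graphs and almost global on complete graphs \cite[Theorem~4.4]{DB}; more general graphs can be handled by exchanging auxiliary variables \cite{SSS}. The coexistence of evenly spaced and clustered states on a ring is studied in \cite{Boldrer}, and twisted states of circulant networks indexed by the residues coprime to $n$ appear in \cite{PPR}.

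Closest to our setting, Mostajeran, Lee, Van Goffrier, and Sepulchre \cite{MLVS} show that monotone couplings with barriers cut the state space into regions with one attractor each. Such regions are the toric chambers of \cite{DMR}. On the line, Abrams and Kenyon \cite{AK} likewise find one maximizer of the logarithmic potential for each compatible acyclic orientation. Lemma~\ref{lem:center} is a version of this known principle. Our contribution is to determine when \emph{all} of these attractors are evenly spaced. To our knowledge, no such classification was available, even for a single law.

\section{Chambers and Their Centers}\label{sec:centers}
A \emph{chamber} is a connected component of the set of $x\in\mathbb R^n$ such that $x_j-x_i\notin\mathbb Z$ for all links $ij$. It is obtained by fixing the integers $\lfloor x_j-x_i\rfloor$ and is therefore convex. An ordering of the vertices defines the chamber in which $0<x_j-x_i<1$ for every link with $i$ before $j$. Every chamber has this form after the entries of $x$ are shifted by integers.

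\begin{lemma}\label{lem:center}
On each chamber, $\phi$ has a maximizer, unique up to adding multiples of $\mathbf 1=(1,\dots,1)$. These \emph{centers} are exactly the points of the chamber at which the forces can be chosen such that
\begin{equation}
\sum_jW_{ij}\Phi_{ij}=0\quad\text{for all }i. \label{eq:rest}
\end{equation}
Every solution of \eqref{eq:ODE} that starts in the chamber stays there and converges to a center, with $\rho_i\to1$.
\end{lemma}
\begin{proof}
The function $f(\min\{\theta,1-\theta\})$ is strictly concave on $(0,1)$ and tends to $-\infty$ at both ends. As $G$ is connected, the chamber has finite diameter $D$ modulo $\mathbf 1$, and $\phi$ is strictly concave with compact superlevel sets modulo $\mathbf 1$. Its supergradients are the vectors $g$ with entries $-\sum_jW_{ij}\Phi_{ij}$. This proves the first two claims.

Along a solution, the $\rho_i$ are bounded and bounded away from zero, and $\dot\phi=\sum_ig_i^2/\rho_i$ almost everywhere. The solution hence stays in a superlevel set, where $g$ is bounded. Since $\sum_ig_i=0$, concavity bounds the deficit from the maximum by $\phi^\ast-\phi\leq D\|g\|$. Thus $\dot\phi\geq c(\phi^\ast-\phi)^2$ for some $c>0$, so $\phi\to\phi^\ast$ and $x$ converges modulo $\mathbf 1$. Finally, $\sum_i\dot x_i=\sum_i(1-\rho_i)\dot x_i$ decays exponentially, so $x$ itself converges.
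\end{proof}

Consequently, $G$ balances if and only if all its centers are evenly spaced. Requiring convergence to even spacing only for almost every initial condition gives the same notion.

\begin{example}\label{ex:basic}
Let all links have the same weight. Every chamber of the complete graph $K_m$ contains an evenly spaced configuration, and \eqref{eq:rest} holds there by symmetry. So the centers are all the bijections onto cosets of $Z_m$. In a chamber of the cycle $C_m$, the angles $\theta_{j,j+1}$ sum to an integer $k\in\{1,\dots,m-1\}$, each such $k$ occurs, and the center has $\theta_{j,j+1}=k/m$ for all $j$. It is free of collisions if and only if $\gcd(k,m)=1$. Hence, under every law, $K_m$ balances, and $C_m$ balances precisely when $m$ is prime.
\end{example}

For other graphs the centers are not explicit. We instead compare two of them by a maximum principle.

\begin{lemma}\label{lem:compare}
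Let $x,x'$ be centers, with $x$ free of collisions, and put $y=x'-x$. Let $y_u>y_v$, and let $R$ be a union of components of $G-\{u,v\}$ such that $\lfloor x_j-x_i\rfloor=\lfloor x'_j-x'_i\rfloor$ for all links with an end in $R$. Call such a link \emph{stuck} if $F(1/2)>0$ and it is antipodal in both centers. If $a\in R$ is joined to $v$ by a path through $R$ that contains no vertex stuck to $u$, then $y_a<y_u$.
\end{lemma}
\begin{proof}
On a link with an end in $R$ we have $\theta'_{ij}-\theta_{ij}=y_j-y_i$. Unless the link is stuck, $\Phi'_{ij}-\Phi_{ij}$ therefore has the sign of $y_i-y_j$. Stuck links have $y_i=y_j$, and they form a matching because $x$ is free of collisions.

Let $M$ be the maximum of $y$ on $R\cup\{u,v\}$. Suppose that $i\in R$ attains $M$ and is stuck to neither $u$ nor $v$. Subtract the two equations \eqref{eq:rest} at $i$. If $i$ has a stuck partner, add the corresponding difference at that partner, so that the stuck link cancels. All remaining terms are nonnegative and must vanish. Thus all neighbors of $i$ attain $M$.

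If $M>y_u$, this spreads the value $M$ to $u$ or $v$, which is absurd. So $M=y_u$. If $y_a=M$, the value spreads along the given path to $v$, which is absurd as well.
\end{proof}

\section{Balancing on $2$-Connected Graphs}\label{sec:two}
The idea of our first theorem is as follows. Suppose that an agent $s$ has a neighbor $a$ only $1/n$ ahead of it, and that $s$ can overtake some other neighbor first. By Lemma~\ref{lem:compare}, doing so brings $s$ closer to $a$, which even spacing forbids. Hence $s$ never has such a choice, and very few graphs leave no choices.

To make this precise, we call an ordering $s=v_1,\dots,v_n=t$ an \emph{$st$-numbering} if $st$ is a link and every vertex other than $s,t$ has both an earlier and a later neighbor. A $2$-connected graph has an $st$-numbering for each of its links $st$ \cite{LEC}.

\begin{theorem}\label{thm:two}
Let $G$ be $2$-connected, $n\geq3$, and let $F$ be any law. If $G$ balances, then it is complete or a cycle of prime length, and, except possibly when $n=4$ and $F(1/2)>0$, all its links have the same weight. Conversely, these graphs balance when their weights are equal.
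\end{theorem}
\begin{proof}
The converse is Example~\ref{ex:basic}. Let $G$ balance. We first dispose of stuck links, then show that every $st$-numbering is a Hamiltonian path, and finally identify the graph and its weights.

In the chamber of an $st$-numbering, every vertex lies on an increasing path from $s$ to $t$, and $x_t<x_s+1$. Its center $x$, normalized by $x_s=0$, thus takes the values $0,1/n,\dots,(n-1)/n$. We denote the vertex at $1/n$ by $a$. Its only earlier neighbor is $s$.

\emph{Step 1: removing the two ends of a link leaves $G$ connected.} Suppose that $G-\{s,t\}$ is disconnected for a link $st$, and take $x$ and $a$ as above. Consider any neighbor $u\neq a$ of $s$ such that $G-\{s,u\}$ is disconnected and the component $R$ of $a$ in it does not contain $t$. Every vertex of $R$ lies on an increasing path from $s$ to $u$ through $R$, so $x_u\geq(|R|+1)/n$.

The graph $G-R$ is $2$-connected, since the link $su$ replaces any path through $R$. We list $s$, then $R$ in its old order, then $u$, and then the remaining vertices as in a $us$-numbering of $G-R$. Let $x'$ be the center for this ordering, with $x'_s=0$. It places $R$ in $(0,x'_u)$ and the remaining vertices in $(x'_u,1)$. Hence $x'_u=(|R|+1)/n$ and $x'_a\geq1/n$, so that $y=x'-x$ satisfies $y_u\leq y_s=0\leq y_a$. If $y_u<0$, we apply Lemma~\ref{lem:compare} to the pair $s,u$. This leaves two alternatives:
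\begin{itemize}
\item[(A)] in $x$, the set $R$ fills all positions between $s$ and $u$;
\item[(B)] in $x$, the vertex $s$ has an antipodal neighbor $s^\ast\in R$, and $\{s,s^\ast\}$ separates $a$ from $u$.
\end{itemize}
For $u=t$, alternative (A) is impossible, so (B) holds. We may then take $u=s^\ast$, for which (B) is impossible. So the component $R$ of $a$ in $G-\{s,s^\ast\}$ fills the positions $1/n,\dots,1/2-1/n$ and does not contain $t$. The argument that produced $s^\ast$, applied to the reflected center $-x$, shows that $t$ has an antipodal neighbor too. That neighbor sits at $1/2-1/n$ and hence in $R$, a contradiction.

\emph{Step 2: consecutive vertices of an $st$-numbering are linked.} Suppose that some $b\neq a$ also has $s$ as its only earlier neighbor. Moving $b$ to the second place leaves the chamber unchanged. Then exchanging $s$ and $b$ changes $\lfloor x_j-x_i\rfloor$ on the link $sb$ only. The new center $x'$ has $x'_b<x'_s$, so $y_s>y_b$. By $2$-connectivity and Step~1, some path from $a$ to $b$ avoids $s$ and any antipodal neighbor of $s$ other than $b$. Lemma~\ref{lem:compare} gives $y_a<y_s$, i.e.,
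\begin{equation*}
0<x'_a-x'_s<1/n,
\end{equation*}
contradicting even spacing.

Thus $v_2$ is the only vertex whose sole earlier neighbor is $v_1$. It follows that $v_2,\dots,v_n,v_1$ is again a numbering of the same kind, now for the link $v_2v_1$. Repeating this rotation proves the claim.

\emph{Step 3: the graph.} By Step~2, $G$ has a Hamiltonian cycle. Suppose that $st$ is a chord. Every interleaving of the two arcs from $s$ to $t$ is an $st$-numbering, and any two interior vertices of different arcs are consecutive in some interleaving. Hence every pair that crosses a chord is itself a chord. With the cycle labeled modulo $n$, a chord at $i$ thus yields the chord $\{i-1,i+1\}$. This in turn links $i$ to all other vertices, and it is a chord at $i+1$. By induction, $G$ is complete unless it is a cycle.

\emph{Step 4: the weights.} If $G$ is a cycle, then $x_j=j/n$ is a center. As $F(1/n)>0$, \eqref{eq:rest} makes all weights equal, and $n$ is prime by Example~\ref{ex:basic}.

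If $G$ is complete, every evenly spaced configuration is a center. Place $v$ at $1/n$ ahead of $u$, and then exchange the two. At any other vertex $i$, the contribution of $u$ and $v$ to \eqref{eq:rest} decreases by a positive multiple of $D_i=W_{iu}-W_{iv}$, provided the forces involved are single-valued. If $n$ is odd or $F(1/2)=0$, this gives $D_i=0$. For even $n\geq6$, we place any two other vertices $i,j$ antipodally and add their equations to obtain $\alpha D_i+\beta D_j=0$ with $\alpha,\beta>0$. Three numbers cannot have pairwise opposite signs, so again all $D_i$ vanish. As $u,v$ were arbitrary, all weights agree.
\end{proof}

Connected circulant graphs on at least three vertices are $2$-connected, so the theorem decides all of them. The exception for $n=4$ does occur: the weights $W_{ij}=w_i+w_j$, with nearly equal $w_i$, leave small opposite forces at the ends of each diagonal of the square, and the antipodal links absorb them. Step~3 is in the spirit of the classification of randomly traceable graphs \cite{CK}.

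\section{Tutorial Examples: Cut Vertices}\label{sec:examples}
The \emph{blocks} of $G$ are its bridges and its maximal $2$-connected subgraphs, and the \emph{order} of a block is its number of vertices. Angle differences in different blocks vary independently, and $\phi$ is a sum over the blocks. Hence $x$ is a center of $G$ if and only if it restricts to a center of each block, and every combination of centers of the blocks occurs.

\begin{example}\label{ex:product}
Return to the ten agents of Example~\ref{ex:ten}. Link five of them in a cycle and attach one further agent to each. In every center, the cycle forms a regular pentagon and the pendant links are antipodal. The result is a regular decagon. This graph has ten links, like $C_{10}$, but it balances under every law.

More generally, let $G$ balance $n$ agents, and let $m$ be coprime to $n$. At each vertex of $G$, attach a copy of $K_m$, or of $C_m$ if $m$ is an odd prime, with equal weights. As $Z_n+Z_m=Z_{nm}$, the new graph balances $nm$ agents.
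\end{example}

\begin{example}
Not all examples are nested in this way. Write $(m_1,m_2,\dots)$ for the branch consisting of a cycle $C_{m_1}$ through a root, a cycle $C_{m_2}$ at each new vertex, and so on. Attach the branches $(3,5)$, $(5,7)$, and $(7,3,5)$ to a common root. Relative to the root, they fill the elements of $Z_{105}$ of orders $\{3,15\}$, $\{5,35\}$, and $\{7,21,105\}$, respectively. So this graph balances $105$ agents under every law.
\end{example}

Neither construction helps when $n$ is a prime power. If the law is known exactly, however, one can tune the weights to it.

\begin{proposition}\label{prop:tuned}
For every law $F$ and every $n\geq48$, some weighted graph with at most $3(n-1)/2$ links balances $n$ agents under $F$.
\end{proposition}
\begin{proof}
We measure positions in multiples of $1/n$. For an integer $a$ with $n/4<a<n/2$, let $T_a$ be a triangle whose two legs have weight $1/F(a/n)$ and whose base has weight $1/F(1-2a/n)$. With its base vertices at $\pm a$ from its apex, all three weighted forces have modulus one and cancel. These two placements are the centers of $T_a$.

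Choose an integer $g$ of the parity of $n$ with $n/8\leq g<n/6$. At a root, attach $T_a$ by its apex for every $a$ with $2g<a<n/2$, and attach one pendant link if $n$ is even. In every center, this fills all positions except $\pm1,\dots,\pm2g$. Put $a_0=(n-g)/2$, so that $2g<a_0<n/2$ and $a_0-g>n/4$. At both base vertices of $T_{a_0}$, attach $T_{a_0-c}$ for $c=1,\dots,g$. The new vertices lie at $\pm a_0\pm(a_0-c)$, i.e., at $\pm c$ and $\pm(g+c)$ modulo $n$. Every position is thus filled once, and each triangle spends three links on two agents.
\end{proof}

\section{Graph Theoretical Characterization}\label{sec:graph}
The graphs of Proposition~\ref{prop:tuned} rely on exact relations between weights and forces. To exclude such coincidences, we call $F$ \emph{nonresonant} for $G$ if the numbers $F(k/n)$, $1\leq k<n/2$, are linearly independent over the field generated by the weights, and if moreover $F(1/2)=0$ in case $n$ is even.

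The geodesic law is resonant for $n\geq4$. But consider
\begin{equation}
F_\varepsilon(d)=\frac{1-\operatorname{e}^{-(1/2-d)/\varepsilon}}{d},\qquad\varepsilon>0, \label{eq:smooth}
\end{equation}
which removes its discontinuity at antipodal links and tends to it on $(0,1/2)$ as $\varepsilon\to0$. We have $F_\varepsilon(k/n)=(n/k)(1-\zeta^{n-2k})$ with $\zeta=\operatorname{e}^{-1/(2n\varepsilon)}$. So $F_\varepsilon$ is nonresonant whenever $\zeta$ is transcendental over the field of the weights. For given weights, this excludes only countably many $\varepsilon$. For algebraic weights, and in particular for unweighted graphs, it holds for every rational $\varepsilon$, since $\operatorname{e}^r$ is transcendental for rational $r\neq0$.

\begin{theorem}\label{thm:all}
The following statements are equivalent: $G$ balances under every law; $G$ balances under one law that is nonresonant for it; $G$ satisfies the three conditions below.
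\begin{itemize}
\item[(i)] Every block is a complete graph or a cycle of prime order, with equal weights within the block.
\item[(ii)] The least common multiple of the block orders is $n$.
\item[(iii)] If a simple path traverses $k\geq1$ blocks, of orders $m_1,\dots,m_k$, then
\begin{equation}
\frac{a_1}{m_1}+\cdots+\frac{a_k}{m_k}\notin\mathbb Z \label{eq:sum}
\end{equation}
for all integers $a_i$ with $1\leq a_i<m_i$.
\end{itemize}
\end{theorem}

Condition (iii) is easily tested. By a theorem of Sun and Wan \cite{SW}, \eqref{eq:sum} holds for all such $a_i$ if and only if either some $m_i$ is coprime to all the others, or the even $m_i$ are odd in number, have pairwise coprime halves, and are coprime to the odd ones. We shall not need this reformulation.

A block of a balancing graph is not known beforehand to be evenly spaced, so Theorem~\ref{thm:two} does not apply to it. We use a symmetry instead, akin to the one in Leech's study of configurations that are in equilibrium under all force laws \cite{Leech}.

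\begin{proof}
Suppose first that (i) holds, and let $F$ be any law. By Example~\ref{ex:basic}, a block of order $m$ fills a coset of $Z_m$, and the difference of two given vertices of it takes every nonzero value in $Z_m$ as its center varies. The possible differences of two vertices of $G$ are therefore exactly the sums in \eqref{eq:sum}. Thus (iii) says that no center has a collision. All differences lie in $Z_L$, with $L$ the least common multiple of the block orders, so (ii) and (iii) imply that $G$ balances. Conversely, if $G$ balances, then (iii) holds, $n\leq L$, and every block order divides $n$, which gives (ii).

Since nonresonant laws exist, it remains to derive (i) when $G$ balances under such a law.

\emph{Step 1: polygons.} No link is stuck and all forces in a center are single-valued, because $n$ is odd or $F(1/2)=0$. Labeling the vertices by their positions in a center, \eqref{eq:rest} reads
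\begin{equation*}
\sum_{1\leq k<n/2}\left(W_{i,i+k}-W_{i,i-k}\right)F(k/n)=0 .
\end{equation*}
By nonresonance, the mirror image of a link about either of its ends is a link of the same weight. Reflecting repeatedly, we find that a link of length $k/\ell$, in lowest terms, lies on a \emph{polygon} of links of that length and weight, whose vertices fill a coset of $Z_\ell$. The polygon is a cycle unless the link is antipodal, so it lies in one block.

Fix a block $B$ of order $m\geq3$. From now on, all centers are those of $B$. They are free of collisions, and they have the mirror property just described.

\emph{Step 2: $B$ is Hamiltonian.} Let $C$ be a longest cycle of $B$, with $\ell$ vertices. By Step~1, no link is shorter than $1/\ell$ in any center. If an ordering lists the vertices of $C$ in their cyclic order, then the angles along $C$ sum to $1$, so in the center they all equal $1/\ell$.

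Suppose that $uv$ is a link with $u\in C$ and $v\notin C$. Take such an ordering with $v$ immediately after $u$, and a second one with $u$ and $v$ exchanged. The difference $y=x'-x$ of the two centers is constant on $C$ and has $y_u>y_v$. But Lemma~\ref{lem:compare} gives $y_a<y_u$ for every other $a\in C$. Hence $C$ contains all vertices of $B$, and by Step~1 its links have equal weights. If $C$ has no chord, then $m$ is prime by Example~\ref{ex:basic} and we are done.

\emph{Step 3: winding twice.} Otherwise $m\geq4$. Let $h$ be the least number of links in an arc of $C$ whose ends are joined by a chord, so that $2\leq h\leq m/2$. Let $e$ be any link in any such shortest arc. Label $C$ by $0,\dots,m-1$ so that $e=\{m-1,0\}$. Then $x_k=k/m$ is a center. Let $x'$ be the center of the chamber
\begin{gather*}
1<x'_{m-1}-x'_0<2,\\
0<x'_j-x'_i<1\quad\text{for all other links with }i<j .
\end{gather*}
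This chamber is nonempty, as one sees by moving $x_{m-1}$ to $1+1/(2m)$. Let $\delta$ be the least length of a link in $x'$. In particular, $x'_{k+1}-x'_k\geq\delta$ for $0\leq k<m-1$.

The chord and the arc not containing $e$ form a cycle of $m-h+1$ links whose angles sum to $1$. So $\delta\leq1/(m-h+1)<2/m$. The polygon $P$ of a shortest link has at most $m$ vertices, and therefore it has exactly
\begin{equation*}
\ell=1/\delta\geq m-h+1>m/2
\end{equation*}
of them. Traverse $P$ so that each step advances by $\delta$ modulo $1$. On a link other than $e$, a step to a larger label changes $x'$ by $\delta$ and thus raises the label by one, while a \emph{descent} to a smaller label changes $x'$ by $\delta-1$. The steps $0\to m-1$ and $m-1\to0$ would change $x'$ by $\delta+1$ and $\delta-2$. The changes sum to zero, and $\ell\delta=1$. Hence either $P$ avoids $e$ and has one descent, or it contains the step $0\to m-1$ and has two descents.

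\emph{Step 4: $P$ cannot avoid $e$.} If it did, it would consist of consecutive vertices $i,\dots,j$ and the chord $ij$. The complementary arc $Q$ of $C$ has $m-\ell+1\leq h$ links, hence exactly $h$. By minimality of $h$, the only neighbor of $i$ outside $P$ is its neighbor on $Q$. Reflection about $x'_i$ preserves the coset filled by $P$, so this neighbor is its own mirror image and is antipodal to $i$. The same holds at $j$.

The angles along $C$ sum to $2$, and those from $i$ to $j$ sum to $1-\delta$. So the $h-2$ inner links of $Q$ have angles summing to $\delta$. This forces $h=3$, with an inner link of length $\delta$ outside $P$. Its polygon has $\ell$ vertices and is disjoint from $P$, contradicting $2\ell>m$.

\emph{Step 5: $B$ is complete.} Thus $P$ runs through $0,m-1,i,i+1,\dots,j$. With $x'_0=0$, we have
\begin{equation*}
x'_{m-1}=1+\delta,\qquad x'_i=2\delta,\qquad x'_j=1-\delta .
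\end{equation*}
It follows that $i\leq2$ and $j\geq m-3$. If $i=2$, then $x'_1=\delta$ and vertex $1$ collides with $m-1$. If $j=m-3$, then $x'_{m-2}=1$ and vertex $m-2$ collides with $0$. So $i=1$, $j=m-2$, and $\delta=1/m$. Up to a rotation, $x'$ is $x$ with the two ends of $e$ exchanged.

Subtracting the equations \eqref{eq:rest}, as in the last step of the proof of Theorem~\ref{thm:two}, gives $W_{k,0}=W_{k,m-1}$ for all other vertices $k$ of $B$. In particular, $\{m-1,1\}$ is a chord. Hence $h=2$, and the next link $\{0,1\}$ of $C$ may also serve as $e$. Going around $C$, we find that every transposition of consecutive vertices preserves the weights of $B$. These transpositions generate all permutations, so $B$ is complete with equal weights.
\end{proof}

\section{The Least Number of Links}\label{sec:count}
We now show that the nested construction of Example~\ref{ex:product}, carried out in the right order, cannot be improved. For a prime power $q$, put $\mu(q)=q$ if $q$ is an odd prime and $\mu(q)=\binom q2$ otherwise. Write $n=q_1\cdots q_k$ as a product of powers of distinct primes, ordered so that
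\begin{equation*}
c_i=\mu(q_i)/(q_i-1)
\end{equation*}
decreases with $i$. Thus proper prime powers come first, in decreasing order, then odd primes in increasing order, and the prime $2$ comes last. Put $N_i=q_1\cdots q_i$ and $N_0=1$.

\begin{theorem}\label{thm:count}
Among the graphs on $n$ vertices that satisfy the equivalent statements of Theorem~\ref{thm:all}, the least number of links is
\begin{equation}
\lambda(n)=\sum_{i=1}^k\mu(q_i)N_{i-1}.
\end{equation}
It is attained by an unweighted graph. If $n=p^a$ with $p$ prime and $a\geq2$, the complete graph is the only such graph.
\end{theorem}
\begin{proof}
Applying Example~\ref{ex:product} with $m=q_1,\dots,q_k$ in turn yields $\lambda(n)$ links. For the lower bound, let $G$ satisfy (i)--(iii).

We claim that every block order is a product of some of the $q_i$. Suppose instead that the order of a block $B$ is divisible by a prime $p$, but not by the power $q$ of $p$ among the $q_i$. Fix a center. Choose $u,v\in B$ and a vertex $z$ such that, modulo $1$,
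\begin{equation*}
x_v-x_u=1/p,\qquad x_z-x_u=1/q .
\end{equation*}
Some block $B'$ on a path from $u$ to $z$ has an order $m'$ divisible by $q$, and $B'\neq B$. Now vary the center of $B'$ alone. Then $x_v-x_u$ stays fixed, while $x_z-x_u$ runs through all but one of the elements of $Z_{m'}$. It therefore takes one of the values $0$ and $1/p$, so $z$ collides with $u$ or $v$. This proves the claim, and with it the last statement of the theorem.

Give each block the least index $i$ for which $q_i$ divides its order. A block of order $m$ and index $i$ has at least $c_i(m-1)$ links: this is an equality for a prime cycle, and for a complete graph it follows from $m/2\geq q_i/2\geq c_i$. Let $r_i$ be the sum of $m-1$ over the blocks of index at most $i$, with $r_0=0$. Deleting the links of these blocks leaves $r_i+1$ components. In any center, each component lies in a coset of $Z_{n/N_i}$ and thus has at most $n/N_i$ vertices. Hence $r_i\geq N_i-1$. With $c_{k+1}=0$, the number of links is at least
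\begin{align*}
\sum_ic_i(r_i-r_{i-1})&=\sum_i(c_i-c_{i+1})r_i\\
&\geq\sum_i(c_i-c_{i+1})(N_i-1)\\
&=\sum_ic_i(N_i-N_{i-1})=\lambda(n).\qedhere
\end{align*}
\end{proof}

\begin{example}
Consider unweighted graphs under the law \eqref{eq:smooth}, with any rational $\varepsilon>0$. For $47$ agents, a ring of $47$ links is optimal. For $48$ agents, the optimum is $K_{16}$ with a triangle at each vertex, with $120+48=168$ links. For $49$ agents, all $1176$ links are needed. By Proposition~\ref{prop:tuned}, $72$ links would suffice for $49$ agents if the weights could be tuned exactly to the law. For every squarefree $n$ we have $\lambda(n)\leq3(n-1)/2$, as all $c_i$ are then at most $3/2$.
\end{example}

\section{Further Remarks}\label{sec:ext}
\emph{Coming to rest:} If $n$ is odd or $F(1/2)=0$, the right-hand side of \eqref{eq:ODE} is continuous at the evenly spaced limits, and they are equilibria in the classical sense. Under the geodesic law with $n$ even, the limits for $K_n$ contain antipodal links, in agreement with the oscillations reported for $K_6$ in \cite[Example~5]{MZA}. By Theorem~\ref{thm:two}, no other $2$-connected graph balances for such $n$, so this discontinuity can only be avoided by changing the law or admitting cut vertices.

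\emph{An open case:} Under the unsmoothed geodesic law, Theorem~\ref{thm:two} applies to all $2$-connected graphs, and conditions (i)--(iii) remain sufficient in general. Proposition~\ref{prop:tuned} shows that they are not necessary for weighted graphs. We have not decided whether they are necessary for \emph{unweighted} graphs with cut vertices. Our argument does not cover this case, because identities such as $1/2=1/3+1/6$ allow forces to cancel without mirror symmetry.

\section{Conclusion}\label{sec:conc}
We asked which graphs turn pairwise repulsion on the circle into even spacing from almost every initial condition. Among $2$-connected graphs, only complete graphs and prime rings do so, whatever the law and the weights. If cut vertices are admitted and the property is required for every law, or for one nonresonant law, then the graph must be assembled from these two kinds of blocks according to the divisors of $n$. The least number of links is then an explicit function of the prime factorization of $n$, equal to $n$ for odd primes and to $\binom n2$ for proper prime powers.

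\end{document}
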